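\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\R{\mathbb R}
\newcommand\Om{\Omega}
\newcommand\Th{\mathscr T_h}
\renewcommand\TH{\mathscr T_H}
\newcommand\cK{{\mathcal K}}
\newcommand\Ah{\mathcal A_h}
\newcommand\Dh{\mathcal D_h}
\newcommand\Phyb{P_{\mathrm{hyb}}}
\newcommand\Spol{S_H^{\mathrm{pol}}}
\newcommand\Sint{S_H^{\mathrm{int}}}
\newcommand\oa{\overline a}
\newcommand\ua{\underline a}
\newcommand\jump[1]{[\![#1]\!]}
\newcommand\aver[1]{\langle #1\rangle}
\newcommand\nA[1]{\|#1\|_{\mathcal A}}
\newcommand\nD[1]{\|#1\|_{\mathcal D}}

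\begin{document}

\title{Hybrid Schwarz preconditioners with interface coarse spaces\\
for the $hp$-discontinuous Galerkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-level nonoverlapping hybrid Schwarz preconditioner for the $hp$ symmetric interior penalty discretization of scalar diffusion problems in dimension $d=2,3$. The meshes are simplicial, conforming and shape-regular, and the penalty constant is fixed and sufficiently large. For quasi-uniform fine and coarse meshes of sizes $h,H$, degrees $p\ge q$ and uniformly star-shaped coarse elements, the known condition number bound is $O((\oa/\ua)(H/h)\,p^2/q)$, where $\oa/\ua$ is the global contrast of the coefficient. We keep the local solvers and replace the polynomial coarse space by an explicit space of at most the same dimension. The bound then becomes $O(\chi\,(H/h)\,p^2/q^{d/(d-1)})$, where $\chi$ is the contrast inside single coarse elements. For $d=2$ and $q=p$ it does not depend on the degree. Further, we show that no preconditioner consisting of subdomain blocks and a correction of comparable rank has a better order, provided that most subdomains are interior and the rank is a small fraction of the number of interface unknowns (of interface faces, for the factor $\chi$). Finally, examples show that the polynomial coarse space admits neither the better exponent nor the local contrast.
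\end{abstract}

\section{Introduction}

Discontinuous Galerkin (DG) methods allow the mesh size and the polynomial degree to change from element to element. The price is a large linear system whose conditioning deteriorates under both kinds of refinement and with the contrast of the coefficients. Nonoverlapping Schwarz preconditioners are attractive for these systems, because their local problems are simply diagonal blocks of the stiffness matrix. The coarse problem is the part that is hardest to run in parallel. It is therefore natural to ask which condition number can be reached with a coarse problem of a given size.

Two-level nonoverlapping methods for DG go back to Feng and Karakashian \cite{FK}, who obtained the bound $O(H/h)$. For the $hp$-version, the bound $O(p^2H/h)$ of \cite{AH} was sharpened to $O(p^2H/(qh))$ in \cite{AHS}. Discontinuous coefficients were treated in \cite{DS,DK,AHPS}. In particular, \cite{AHPS} gives an $hp$ bound involving only the contrast inside coarse elements, for convex coarse elements and a discretization with harmonic weights. Dolej\v s\'\i\ and Hammerbauer \cite{DH} analyzed the hybrid operator $\Phyb$ of Mandel \cite{Mandel} for the symmetric interior penalty Galerkin (SIPG) method. Their main result \cite[Theorem~4.8, Corollary~4.10]{DH} is
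\begin{align}\label{old}
\kappa(\Phyb)\lesssim \frac{\oa}{\ua}\,\frac Hh\,\frac{p^2}{q}\,(N_S+1),
\end{align}
where $\ua$ and $\oa$ are global bounds of the coefficient and $N_S$ is the largest number of neighbors of a subdomain. They point out that their theory does not give a bound in terms of the local contrast \cite[Remark~4.12]{DH}. All these $hp$ bounds concern piecewise polynomial coarse spaces.

A second line of work builds coarse functions by extending interface data harmonically. It includes the GDSW spaces \cite{DKW}, the enriched spaces of Gander, Loneland and Rahman \cite{GLR}, and the edge multiscale spaces of \cite{FGLW}. We borrow this principle. In spectral variants the data come from local eigenvalue problems, see \cite{DNSS} and, for DG, \cite{EMR,FLS}. These variants cover very rough coefficients, and the number of modes needed for a given condition number is an outcome of the eigenvalue computation. There are also DG preconditioners that are uniform in $h$ and $p$ \cite{ASVZ,LZ}. They use overlapping vertex patches and a low-order global space on the fine mesh, and so lie outside the class studied here.

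In this paper, we keep the discretization, the local solvers and the hybrid algorithm of \cite{DH}. The coarse space is generated by local solves whose data are piecewise constant on the interface, and no eigenvalue problem is needed. We assume a conforming shape-regular mesh and a sufficiently large penalty constant $C_W$. For uniformly star-shaped coarse elements, quasi-uniform meshes and uniform degrees, and with \emph{no more coarse unknowns than in} \eqref{old}, we prove
\begin{align}\label{new}
\kappa(\Phyb)\lesssim C_W\,\chi\,\frac Hh\,\frac{p^2}{q^{d/(d-1)}},
\qquad
\chi:=\max_{\cK\in\TH}\frac{\sup_\cK a}{\inf_\cK a},
\end{align}
where $\TH$ is the coarse mesh (Theorem~\ref{thm:main}). For $q=p$, the growth $O(p)$ in \eqref{old} is reduced to $O(1)$ in two dimensions and to $O(p^{1/2})$ in three. Jumps between coarse elements have no influence, whatever their pattern. The factor $N_S+1$ disappears, and neither the domain nor the coarse elements need be convex. We are not aware of an earlier a priori bound that improves on $p^2H/(qh)$ for these local solvers at this coarse dimension. We deduce \eqref{new} from Theorem~\ref{thm:gen}, which also covers graded meshes, variable degrees and subdomains that cut through material interfaces.

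Moreover, we prove matching lower bounds for quasi-uniform meshes and decompositions in which most subdomains are interior. Consider any preconditioner that is block diagonal up to a correction whose rank is comparable to the coarse dimension. If this rank is a small fraction of the number of interface unknowns, then the order of \eqref{new} in $H,h,p,q$ cannot be improved. If it is a small fraction of the number of interface faces, the factor $\chi$ cannot be improved either (Theorem~\ref{thm:opt}). We also show that the change of the coarse space is necessary. The polynomial space attains $(\oa/\ua)\,p^2H/(qh)$ in suitable configurations (Theorem~\ref{thm:pol}), and it can be sensitive to jumps even when $\chi=1$ (Example~\ref{ex:jump}).

Section~\ref{sec:DG} fixes the discretization, and Section~\ref{sec:DD} defines the preconditioner. The upper bounds are proved in Section~\ref{sec:anal} and the lower bounds in Section~\ref{sec:low}. Section~\ref{sec:concl} summarizes the results and their limitations.

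\section{Problem definition}\label{sec:DG}

We write $(\cdot,\cdot)_M$ and $\|\cdot\|_M$ for the inner product and the norm of $L^2(M)$, and $P^p(M)$ for the polynomials of total degree at most $p$. The open ball with center $x$ and radius $r$ is $B(x,r)$, and $|F|$ is the $(d-1)$-dimensional measure of a surface $F$.

Let $\Om\subset\R^d$, $d=2,3$, be a bounded polytopal Lipschitz domain. The model problem is
\begin{align}
-\nabla\cdot(a\nabla u)=f\quad\text{in }\Om,\qquad u=u_D\quad\text{on }\partial\Om,
\end{align}
with a scalar coefficient $0<\ua\le a\le\oa$. The data $f$ and $u_D$ affect only the right-hand side of the discrete system and play no role below.

\subsection{Discontinuous Galerkin discretization}

Let $\Th$ be a conforming shape-regular simplicial mesh of $\Om$ with element diameters $h_K$ and degrees $p_K\ge1$, and let
\[
S_h=\{v\in L^2(\Om):\ v|_K\in P^{p_K}(K)\ \ \forall K\in\Th\}.
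\]
We suppose that $a$ is uniformly continuous in the interior of each element.

An interior face $\gamma$ has two adjacent elements $K_\gamma^\pm$ with outer normals $\bm n^\pm$. Denoting the traces from these elements by superscripts, we put
\[
\tau^\pm(v)=a^\pm\nabla v^\pm\cdot\bm n^\pm,\qquad
\jump v=v^+-v^-,\qquad
\aver{\tau(v)}=\tfrac12\big(\tau^+(v)-\tau^-(v)\big).
\]
On a boundary face, $\jump v=v$ and $\aver{\tau(v)}=a\nabla v\cdot\bm n$. As in \cite{DH}, the quantities $h_\gamma$, $p_\gamma$ and $a_\gamma(x)$ are the maxima of the diameters, the degrees and the traces of $a$ over the elements adjacent to $\gamma$. The penalty is
\[
\sigma|_\gamma=C_W\,a_\gamma\,p_\gamma^2/h_\gamma,\qquad C_W\ge1,
\]
and the SIPG form is
\begin{align}\label{Ah}
\Ah(u,v)=\sum_{K}(a\nabla u,\nabla v)_K
-\sum_\gamma\Big((\aver{\tau(u)},\jump v)_\gamma+(\aver{\tau(v)},\jump u)_\gamma
-(\sigma\jump u,\jump v)_\gamma\Big).
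\end{align}
Throughout the paper, the penalty is large enough in the following sense.

\begin{assumption}\label{ass:pen}
For all $K\in\Th$ and $v\in P^{p_K}(K)$,
$\ \|\sigma^{-1/2}a\nabla v\cdot\bm n\|_{\partial K}^2\le\frac14\|a^{1/2}\nabla v\|_K^2$.
\end{assumption}

By the inverse trace inequality $\|v\|_{\partial K}^2\le Cp_K^2h_K^{-1}\|v\|_K^2$ on $P^{p_K}(K)$ \cite{WH}, this holds if $C_W\ge C\max_K(\sup_Ka/\inf_Ka)$, where $C$ depends only on $d$ and the shape regularity. Thus jumps of $a$ between elements put no constraint on $C_W$.

\section{Domain decomposition method}\label{sec:DD}

Let $\Om_1,\dots,\Om_N$, $N\ge2$, be a partition of $\Om$ into unions of elements. The \emph{interface} $\Sigma$ is the union of the faces whose two elements belong to different subdomains.

The coarse mesh $\TH$ is a second partition into unions of elements. Each $\cK\in\TH$ is a connected Lipschitz domain of diameter $H_\cK$, and $H=\max_\cK H_\cK$. Our general estimate needs no relation between the two partitions. For the comparison with \eqref{old}, we use the following part of the hypotheses of \cite{DH}.

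\begin{assumption}\label{ass:star}
Every $\cK\in\TH$ is contained in one subdomain and is star-shaped with respect to a ball of radius $\rho H_\cK$, where $\rho>0$ is fixed.
\end{assumption}

The coarse space of \cite{DH} is $\Spol=\{v:\ v|_\cK\in P^{q_\cK}(\cK)\ \forall\cK\in\TH\}$, where $1\le q_\cK\le\min_{K\subset\cK}p_K$.

\subsection{Local problems}

For $v\in S_h$ and $i=1,\dots,N$, let $v_i$ be equal to $v$ in $\Om_i$ and to zero elsewhere, and let $S_{h,i}=\{v_i:v\in S_h\}$. Given a coarse space $S_{h,0}\subset S_h$, we denote by $P_i$ the $\Ah$-orthogonal projection onto $S_{h,i}$, $i=0,\dots,N$. The hybrid operator is
\begin{align}\label{hyb}
\Phyb=P_0+(I-P_0)\hat P(I-P_0),\qquad \hat P=\sum\nolimits_{i=1}^NP_i,
\end{align}
and $\kappa(\Phyb)$ is the ratio of its extreme eigenvalues. The local problems together define the form
\[
\Dh(u,v)=\sum\nolimits_{i=1}^N\Ah(u_i,v_i).
\]
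By Lemma~\ref{lem:basic} below, $\Ah$ and $\Dh$ are inner products. Their norms are denoted by $\nA\cdot$ and $\nD\cdot$. The definition of $P_i$ gives
\begin{align}\label{PD}
\Dh(\hat Pu,z)=\Ah(u,z)\qquad\forall u,z\in S_h.
\end{align}

\subsection{Interface coarse space}

Let $\ua_\cK=\inf_\cK a$. We label the sides of each face $\gamma\subset\Sigma$ so that the coarse element containing $K_\gamma^+$ has a value $\ua_\cK$ at least as large as the one containing $K^-_\gamma$. Preferring the side with the larger coefficient is a classical device of substructuring methods \cite{TW}. Let $\Sigma_\cK$ be the union of the faces $\gamma\subset\Sigma$ with $K_\gamma^+\subset\overline\cK$. Coarse elements with $\Sigma_\cK=\emptyset$ carry no unknowns and are left out of the maxima in our estimates. For the others, we set
\begin{align}\label{chi}
s_\cK=\max_{\gamma\subset\Sigma_\cK}C_W\frac{p_\gamma^2}{h_\gamma},\qquad
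\chi_\cK=\max_{\gamma\subset\Sigma_\cK}\frac{\sup_\gamma a_\gamma}{\ua_\cK}.
\end{align}
Because of the labeling, both traces of $a$ on $\Sigma_\cK$ are at most $\chi\,\ua_\cK$, with $\chi$ from \eqref{new}. Hence $\chi_\cK\le\chi$.

For each $\cK$, choose a length $\ell_\cK>0$ and a grid of half-open cubes $Q$ of side $\ell_\cK$ that tile $\R^d$, one of them centered at a point of $\cK$. A face $\gamma\subset\Sigma_\cK$ is \emph{small} if $h_{K_\gamma^+}\le\ell_\cK$, and \emph{large} otherwise. Let $\Sigma_\cK^s$ be the union of the small faces. The \emph{patches} of $\cK$ are those of the sets
\[
Q\cap\Sigma_\cK^s\qquad\text{and}\qquad Q\cap\gamma\quad(\gamma\subset\Sigma_\cK\text{ large})
\]
that have positive surface measure. Up to null sets, the patches of all coarse elements partition $\Sigma$. A patch may be smaller than a face, which is important for large $p$.

\begin{definition}
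Let $W\subset L^2(\Sigma)$ consist of the functions that are constant on each patch. For $w\in L^2(\Sigma)$, let $Ew\in S_h$ solve
\begin{align}\label{E}
\Dh(Ew,z)=\big(w,\,r^+(z)+r^-(z)\big)_\Sigma\quad\forall z\in S_h,
\qquad r^\pm(z):=\sigma z^\pm-\tfrac12\tau^\pm(z).
\end{align}
The \emph{interface coarse space} is $\Sint:=EW$.
\end{definition}

Problem \eqref{E} splits into $N$ independent problems with the matrices of the local solvers. The dimension of $\Sint$ is at most the number of patches.

\subsection{Algebraic representation}

Take a basis of $S_h$ whose members are supported in single elements and ordered by subdomains. Let $\bm A$ and $\bm D$ be the matrices of $\Ah$ and $\Dh$, so that $\bm D$ is the block diagonal part of $\bm A$. Let the columns of $\bm Z$ represent a basis of $S_{h,0}$, and let $\bm C=\bm Z(\bm Z^{T}\bm A\bm Z)^{-1}\bm Z^{T}$. Then $\Phyb$ has the matrix $\bm B_{\rm hyb}\bm A$, where
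\[
\bm B_{\rm hyb}=\bm C+(\bm I-\bm C\bm A)\bm D^{-1}(\bm I-\bm A\bm C).
\]
Every term of $\bm B_{\rm hyb}-\bm D^{-1}$ begins or ends with $\bm C$. Therefore
\begin{align}\label{rank}
\operatorname{rank}(\bm B_{\rm hyb}-\bm D^{-1})\le2\dim S_{h,0}.
\end{align}

\section{Numerical analysis}\label{sec:anal}

The constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ depend only on $d$ and the shape regularity of $\Th$. If a statement has further geometric hypotheses, such as Assumption~\ref{ass:star} or quasi-uniformity, they also depend on the constants in these hypotheses. They never depend on $a$, $C_W$, $N$, the mesh sizes or the degrees.

\subsection{Auxiliary results}

For $v\in S_h$, we abbreviate
\[
G(v)=\sum_K\|a^{1/2}\nabla v\|_K^2,\qquad
J(v)=\sum_\gamma\|\sigma^{1/2}\jump v\|_\gamma^2,\qquad
T(v)=\sum_\pm\|\sigma^{1/2}v^\pm\|_\Sigma^2 .
\]

\begin{lemma}\label{lem:basic}
All $v\in S_h$ satisfy
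\begin{align}\label{basic}
G(v)+J(v)\le2\nA v^2,\qquad G(v)+T(v)\le2\nD v^2,\qquad \nA v^2\le2\nD v^2 .
\end{align}
\end{lemma}

\begin{proof}
Assumption~\ref{ass:pen} gives $\sum_\gamma\|\sigma^{-1/2}\aver{\tau(v)}\|_\gamma^2\le G(v)/4$. Hence $\Ah(v,v)\ge G-\sqrt{GJ}+J\ge(G+J)/2$. Applying this to each $v_i$ and summing, we get the second inequality.

The expression $2\Dh(v,v)-\Ah(v,v)$ is obtained from $\Ah(v,v)$ if, on the faces of $\Sigma$, we replace $\jump v$ by $v^++v^-$ and $\aver{\tau(v)}$ by $\frac12(\tau^+(v)+\tau^-(v))$. The first estimate is insensitive to these signs, so the expression is nonnegative.
\end{proof}

We measure the quality of a coarse space by
\begin{align}\label{mu}
\mu(S_{h,0})=\max_{0\ne u\in S_h}\ \min_{u_0\in S_{h,0}}\frac{\nD{u-u_0}^2}{\nA u^2}.
\end{align}
The next lemma is a version of the two-grid identity of Falgout, Vassilevski and Zikatanov \cite{FVZ}.

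\begin{lemma}\label{lem:mu}
Let $S_{h,0}\subset S_h$ be any subspace, and let $\mu=\mu(S_{h,0})$. Then
\[
\max\{1,\mu\}^{-1}\nA u^2\le\Ah(\Phyb u,u)\le2\nA u^2\qquad\forall u\in S_h.
\]
If $S_{h,0}\neq\{0\}$, then also $\kappa(\Phyb)\ge\mu$.
\end{lemma}

\begin{proof}
Let $v=(I-P_0)u$. By \eqref{hyb} and \eqref{PD},
\[
\nA u^2=\nA{P_0u}^2+\nA v^2,\qquad
\Ah(\Phyb u,u)=\nA{P_0u}^2+\nD{\hat Pv}^2 .
\]
The upper bound follows from $\nD{\hat Pv}^2=\Ah(v,\hat Pv)\le\sqrt2\,\nA v\nD{\hat Pv}$. If $v_0\in S_{h,0}$ is the best approximation of $v$ in $\nD\cdot$, then
\[
\nA v^2=\Ah(v,v-v_0)=\Dh(\hat Pv,v-v_0)\le\sqrt\mu\,\nD{\hat Pv}\nA v,
\]
which gives the lower bound.

For the last claim, we may suppose that $\mu>0$. Let $\Pi$ be the $\Dh$-orthogonal projection with kernel $S_{h,0}$. A maximizer $u$ in \eqref{mu} satisfies $\Dh(\Pi u,z)=\mu\Ah(u,z)$ for all $z\in S_h$. Thus $P_0u=0$ and $\hat Pu=\Pi u/\mu$, so the Rayleigh quotient of $\Phyb$ at $u$ is $1/\mu$. On $S_{h,0}$, this quotient is $1$.
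\end{proof}

The operator $E$ reduces \eqref{mu} to the $L^2$ approximation of a one-sided trace. No regularity of the datum $w$ is required.

\begin{lemma}\label{lem:E}
For all $u\in S_h$ and $w\in L^2(\Sigma)$,
\[
\nD{u-Ew}\le5\nA u+3\|\sigma^{1/2}(u^+-w)\|_\Sigma .
\]
\end{lemma}

\begin{proof}
The forms $\Dh$ and $\Ah$ differ only by the terms of \eqref{Ah} that couple the two sides of $\Sigma$:
\[
\Dh(u,z)-\Ah(u,z)=\sum_\pm\Big((u^\mp,r^\pm(z))_\Sigma-\tfrac12(\tau^\mp(u),z^\pm)_\Sigma\Big).
\]
Subtracting \eqref{E}, we find
\begin{align}\label{id}
\Dh(u-Ew,z)=\Ah(u,z)-\tfrac12\sum_\pm(\tau^\mp(u),z^\pm)_\Sigma+\sum_\pm(u^\mp-w,r^\pm(z))_\Sigma .
\end{align}
We estimate the three terms by \eqref{basic} and Assumption~\ref{ass:pen}. The first is at most $\sqrt2\nA u\nD z$. The second is at most $\frac14\sqrt{G(u)T(z)}\le\frac12\nA u\nD z$. For the third, put $e=\|\sigma^{1/2}(u^+-w)\|_\Sigma$. Since $u^--w=u^+-w-\jump u$,
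\begin{align*}
\Big(\sum_\pm\|\sigma^{1/2}(u^\mp-w)\|_\Sigma^2\Big)^{1/2}&\le\sqrt2\,e+\sqrt{J(u)}\le\sqrt2\,(e+\nA u),\\
\Big(\sum_\pm\|\sigma^{-1/2}r^\pm(z)\|_\Sigma^2\Big)^{1/2}&\le\sqrt{T(z)}+\tfrac14\sqrt{G(z)}\le\tfrac32\nD z .
\end{align*}
It remains to take $z=u-Ew$ in \eqref{id}.
\end{proof}

For a finite union $F$ of faces and $\ell>0$, let
\[
\Lambda(F,\ell)=\sup_{x\in\R^d,\ 0<r\le\ell}r^{1-d}\,|F\cap B(x,r)| .
\]
If $F\ne\emptyset$, then $\Lambda(F,\ell)\ge1$. For a single face, $\Lambda(\gamma,\ell)\le\pi$.

\begin{lemma}\label{lem:trace}
Let $Q$ run through a grid of half-open cubes of side $\ell$, and let $v\in H^1_{\rm loc}(\R^d)$. Then
\[
\sum_Q\min_{c\in\R}\|v-c\|_{F\cap Q}^2\lesssim\Lambda(F,\ell)\,\ell\,\|\nabla v\|_{\R^d}^2 .
\]
\end{lemma}

\begin{proof}
We use the inequality of Meyers and Ziemer \cite{MZ}, see also \cite[Section~1.4]{Mazya}. If a nonnegative Radon measure $\nu$ satisfies $\nu(B(x,r))\le\Lambda r^{d-1}$ for all $x$ and $r$, then
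\[
\int|\varphi|\,{\rm d}\nu\le C_d\,\Lambda\int_{\R^d}|\nabla\varphi|\,{\rm d}x\qquad\forall\varphi\in C_c^\infty(\R^d).
\]
The surface measure on $F\cap Q$ satisfies the hypothesis with $\Lambda=\Lambda(F,\ell)$. For $r>\ell$, this is because $Q$ lies in a ball of radius $\ell$.

Let $3Q$ be the concentric cube of side $3\ell$, and let $c$ be the mean of $v$ over $3Q$. Take $\eta\in C_c^\infty(3Q)$ with $0\le\eta\le1$, $\eta=1$ on $Q$ and $|\nabla\eta|\lesssim1/\ell$. For smooth $v$, the choice $\varphi=\eta(v-c)^2$ and the Poincar\'e inequality give
\[
\|v-c\|_{F\cap Q}^2\lesssim\Lambda\big(\ell^{-1}\|v-c\|_{3Q}^2+\|v-c\|_{3Q}\|\nabla v\|_{3Q}\big)
\lesssim\Lambda\,\ell\,\|\nabla v\|_{3Q}^2 .
\]
By density, this holds for $v\in H^1(3Q)$. The cubes $3Q$ overlap at most $3^d$ times, so summation finishes the proof.
\end{proof}

To apply this to discontinuous functions, we use a standard nodal construction (cf.\ \cite{KP}) inside one coarse element. Let
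\[
|u|_\cK^2=\sum_{K\subset\overline\cK}\|\nabla u\|_K^2+\sum_{\gamma:\,K_\gamma^\pm\subset\overline\cK}h_\gamma^{-1}\|\jump u\|_\gamma^2 .
\]
On the faces in this sum, $\sigma\ge\ua_\cK/h_\gamma$. Hence
\begin{align}\label{sumK}
\sum_{\cK\in\TH}\ua_\cK|u|_\cK^2\le G(u)+J(u)\le2\nA u^2 .
\end{align}

\begin{lemma}\label{lem:conf}
For $u\in S_h$ and $\cK\in\TH$, there is a continuous piecewise affine function $v$ on $\overline\cK$ with
\[
\|\nabla v\|_\cK^2+\sum_{K\subset\overline\cK}h_K^{-1}\big\|u|_K-v\big\|_{\partial K}^2\lesssim|u|_\cK^2 .
\]
\end{lemma}

\begin{proof}
Let $c_K$ be the mean of $u$ over $K$. The trace and Poincar\'e inequalities in $H^1(K)$ give $h_K^{-1}\|u-c_K\|_{\partial K}^2\lesssim\|\nabla u\|_K^2$. Hence two elements with a common face $\gamma$ satisfy
\begin{align}\label{chain}
h_\gamma^{d-2}|c_K-c_{K'}|^2\lesssim\|\nabla u\|_K^2+\|\nabla u\|_{K'}^2+h_\gamma^{-1}\|\jump u\|_\gamma^2 .
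\end{align}
For each vertex $x\in\overline\cK$, pick an element $K_x\subset\overline\cK$ containing $x$, and set $v(x)=c_{K_x}$. By scaling,
\[
\|\nabla v\|_K^2+h_K^{-1}\|v-c_K\|_{\partial K}^2\lesssim h_K^{d-2}\sum_{x\text{ vertex of }K}|c_{K_x}-c_K|^2 .
\]
As $\cK$ is Lipschitz, its elements containing $x$ are connected through faces containing $x$. By shape regularity alone, their number is bounded and their diameters are comparable. We apply \eqref{chain} along a chain of such elements from $K$ to $K_x$ and sum over $K$. Each face and each element is used a bounded number of times.
\end{proof}

Let $C_\cK\ge1$ be a constant such that every $v\in H^1(\cK)$ has an extension $\tilde v\in H^1_{\rm loc}(\R^d)$ with
\begin{align}\label{ext}
\|\nabla\tilde v\|_{\R^d}^2\le C_\cK\|\nabla v\|_\cK^2 .
\end{align}
It exists by the Sobolev extension theorem, applied to $v$ minus its mean, and by the Poincar\'e inequality. It does not change under dilations. For a fine element, \eqref{ext} holds with a constant $\lesssim1$, as an affine map to the reference simplex shows.

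\begin{lemma}\label{lem:star}
Under Assumption~\ref{ass:star}, the following holds for every $\cK\in\TH$.
\begin{enumerate}
\item[(i)] One can take $C_\cK\lesssim1$, and $\Lambda(\partial\cK,\ell)\lesssim1$ for all $\ell>0$. Moreover, $|\partial\cK\cap B(x,r)|\approx r^{d-1}$ for $x\in\partial\cK$ and $0<r\le H_\cK$.
\item[(ii)] For every integer $m\ge1$, there is $\ell_\cK\lesssim H_\cK m^{-1/(d-1)}$ for which $\cK$ has at most $m$ patches.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put the origin at the center of the ball from Assumption~\ref{ass:star}, and let $g(x)=\inf\{t>0:x\in t\cK\}$. Then $|x|/H_\cK\le g(x)\le|x|/(\rho H_\cK)$, and star-shapedness gives $g(x+y)\le g(x)+|y|/(\rho H_\cK)$. Hence the map $x\mapsto H_\cK\,g(x)x/|x|$ of $\R^d$ and its inverse $y\mapsto |y|y/(H_\cK g(y))$ have Lipschitz constants depending only on $\rho$. This map takes $\cK$ onto $B(0,H_\cK)$. The assertions hold for a ball and are preserved by bi-Lipschitz maps.

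(ii) Since $\cK$ lies in one subdomain, $\Sigma_\cK\subset\partial\cK$. Let $\ell\le3H_\cK$. By the same map, $\partial\cK$ meets $\lesssim(H_\cK/\ell)^{d-1}$ cubes of a grid of side $\ell$. An element with $h_K>\ell$ that meets $Q$ occupies a volume $\gtrsim\ell^d$ in $3Q$, so $Q$ meets a bounded number of large faces. Thus there are at most $C_*(H_\cK/\ell)^{d-1}$ patches, with $C_*\lesssim1$. For $\ell=3H_\cK$, all faces are small and one cube contains $\overline\cK$, so there is at most one patch. We take $\ell_\cK=H_\cK\min\{3,(C_*/m)^{1/(d-1)}\}$.
\end{proof}

\subsection{Main theoretical results}

We start with an estimate for arbitrary subdomains and arbitrary patch sizes. Assumption~\ref{ass:star} is not needed here.

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{ass:pen} hold, let $\Sint\subset S_{h,0}\subset S_h$, and put
\[
\Theta=\max_{\cK\in\TH}\ C_\cK\,\Lambda(\Sigma_\cK,\ell_\cK)\,\chi_\cK\,s_\cK\,\ell_\cK .
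\]
Then $\mu(S_{h,0})\lesssim1+\Theta$, and
\[
(1+\Theta)^{-1}\Ah(u,u)\lesssim\Ah(\Phyb u,u)\le2\Ah(u,u)\qquad\forall u\in S_h .
\]
\end{theorem}

\begin{proof}
Let $u\in S_h$, and let $w\in W$ be equal to the mean of $u^+$ on each patch. Fix $\cK$, and write $\ell=\ell_\cK$ and $\Lambda=\Lambda(\Sigma_\cK,\ell)$.

For the small faces, we take $v$ from Lemma~\ref{lem:conf}, extend it by \eqref{ext}, and apply Lemma~\ref{lem:trace} with $F=\Sigma_\cK^s$. The mean is the best constant in $L^2$, and $h_{K_\gamma^+}\le\ell$ on these faces. Hence
\[
\|u^+-w\|_{\Sigma_\cK^s}^2\le2\|u^+-v\|_{\Sigma^s_\cK}^2+2\sum_Q\min_c\|v-c\|_{\Sigma_\cK^s\cap Q}^2
\lesssim\ell\,|u|_\cK^2+C_\cK\Lambda\,\ell\,|u|_\cK^2 .
\]
For a large face $\gamma$, we extend $u$ from the single element $K_\gamma^+$ and apply Lemma~\ref{lem:trace} with $F=\gamma$. This gives
\[
\|u^+-w\|_\gamma^2\lesssim\ell\,\|\nabla u\|_{K_\gamma^+}^2 .
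\]
Adding these estimates, we obtain $\|u^+-w\|_{\Sigma_\cK}^2\lesssim C_\cK\Lambda\,\ell\,|u|_\cK^2$.

By \eqref{chi}, $\sigma\le\chi_\cK s_\cK\ua_\cK$ on $\Sigma_\cK$. Therefore \eqref{sumK} yields
\[
\|\sigma^{1/2}(u^+-w)\|_\Sigma^2\lesssim\Theta\sum_\cK\ua_\cK|u|_\cK^2\le2\Theta\nA u^2 .
\]
Since $Ew\in S_{h,0}$, Lemma~\ref{lem:E} gives $\mu(S_{h,0})\lesssim1+\Theta$. The spectral bounds follow from Lemma~\ref{lem:mu}.
\end{proof}

We now prescribe the size of the coarse problem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:pen} and~\ref{ass:star} hold. Given integers $m_\cK\ge1$, choose $\ell_\cK$ by Lemma~\ref{lem:star}(ii) with $m=m_\cK$, and let $S_{h,0}=\Sint$. Then
\begin{align}\label{main}
\dim S_{h,0}\le\sum_{\cK:\ \Sigma_\cK\neq\emptyset}m_\cK,\qquad
\kappa(\Phyb)\lesssim1+\max_{\cK\in\TH}\frac{\chi_\cK\,s_\cK\,H_\cK}{m_\cK^{1/(d-1)}} .
\end{align}
In particular, let $h_K\approx h$, $p_K=p$ and $q_\cK=q$, and take $m_\cK=\binom{q+d}{d}$. Then
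\begin{align}\label{main2}
\dim\Sint\le\dim\Spol\qquad\text{and}\qquad
\kappa(\Phyb)\lesssim C_W\,\chi\,\frac Hh\,\frac{p^2}{q^{d/(d-1)}} .
\end{align}
\end{theorem}

\begin{proof}
Since $\Sigma_\cK\subset\partial\cK$, estimate \eqref{main} follows from Theorem~\ref{thm:gen} and Lemma~\ref{lem:star}. For \eqref{main2}, we use $\dim P^q(\cK)=\binom{q+d}d\ge q^d/d!$, $\chi_\cK\le\chi$ and $s_\cK\approx C_Wp^2/h$. The term $1$ is absorbed because $q^{d/(d-1)}\le p^2$ and $h\lesssim H$.
\end{proof}

Robustness with respect to jumps does not require the subdomains to follow the material interfaces.

\begin{corollary}\label{cor:mat}
Let Assumption~\ref{ass:pen} hold, and let $h_K\approx h$ and $p_K=p$. Suppose that $a$ is constant on each of $M$ fixed connected Lipschitz regions that partition $\Om$ and are resolved by $\Th$. Let $\ell>0$, and let the subdomains be arbitrary except that $|\Sigma\cap B(x,r)|\approx r^{d-1}$ for $x\in\Sigma$ and $0<r\le\ell$. Take the regions as coarse elements, $\ell_\cK=\ell$ and $S_{h,0}=\Sint$. Then
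\[
\dim S_{h,0}\lesssim M\,|\Sigma|\,\ell^{1-d},\qquad \kappa(\Phyb)\lesssim1+C_W\,p^2\ell/h .
\]
The constants depend on the shapes of the regions, but not on the values of $a$.
\end{corollary}

\begin{proof}
The part of $\Sigma$ in any ball of radius $r\le\ell$ is covered by a bounded number of balls of radius $r$ centered on $\Sigma$. Hence $\Lambda(\Sigma_\cK,\ell)\lesssim1$, and Theorem~\ref{thm:gen} applies with $\chi=1$. If a cube $Q$ meets $\Sigma$, then $|\Sigma\cap3Q|\gtrsim\ell^{d-1}$. So each of the $M$ grids has $\lesssim|\Sigma|\ell^{1-d}$ such cubes. As in Lemma~\ref{lem:star}(ii), each cube gives a bounded number of patches.
\end{proof}

\begin{remark}
The factor $N_S+1$ can be removed from \eqref{old} also for the polynomial space. In the setting of \cite{DH}, the stable decomposition \cite[Lemma~4.7]{DH} gives $\mu(\Spol)\le C(\oa/\ua)\,p^2H/(qh)$. Under Assumption~\ref{ass:pen}, Lemma~\ref{lem:mu} gives $\kappa(\Phyb)\le2\max\{1,\mu(\Spol)\}$.
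\end{remark}

\begin{remark}
Our condition number bounds also hold for the additive operator $P_0+\hat P$. Its largest eigenvalue is at most $3$. For the minimizer $u_0$ in \eqref{mu}, inequality \eqref{basic} gives $\nA{u_0}^2+\nD{u-u_0}^2\le(2+5\mu)\nA u^2$. The reciprocal of such a stability constant bounds the smallest eigenvalue from below \cite[Lemma~2.5]{TW}. Hence $\kappa(P_0+\hat P)\le3(2+5\mu)$.
\end{remark}

\subsection{Computational costs}

One application of the preconditioner needs one solve on each subdomain and two coarse solves, as in \cite{DH}. The additional work is in the setup. For each patch, \eqref{E} is solved on the subdomains adjacent to that patch, using the factorizations that the preconditioner needs anyway. If the resulting functions are linearly dependent, a basis is selected from them.

These functions are supported in several subdomains, so the coarse matrix is in general less sparse than for $\Spol$. Under Assumption~\ref{ass:star}, the original block pattern can be recovered at the cost of larger blocks. We carry out the construction with the coarse elements in the role of subdomains, and split each function into its restrictions to coarse elements. Let $\mathcal D_H$ be the analogue of $\Dh$ for the partition $\TH$. The last inequality of \eqref{basic} for this partition, applied to each $v_i$, gives $\Dh(v,v)\le2\mathcal D_H(v,v)$. Splitting enlarges the space and cannot increase $\mu$. So the condition number bound in \eqref{main} remains valid, with $\chi_\cK$ and $s_\cK$ defined from the faces between coarse elements. The block belonging to $\cK$ then has size at most the sum of $m_{\cK'}$ over $\cK$ and its neighbors.

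\section{Lower bounds and examples}\label{sec:low}

In this section, $\Th$ is quasi-uniform, $h=\max_Kh_K\le H$ and $p_K=p$. The constant $C_W$ is so large that Assumption~\ref{ass:pen} holds for all elementwise constant coefficients. Lower bounds for conforming Schwarz methods with small overlap were proved by Brenner \cite{Brenner}. To treat all coarse spaces and all degrees, we need large spaces of functions that have a large trace and a small energy.

\begin{lemma}\label{lem:face}
Let $\hat\gamma=\{y\in\R^{d-1}:y_j\ge0,\ \sum_jy_j\le1\}$. There is an integer $n_*=n_*(d)\ge1$ such that for every $n\ge n_*$ some space $Y_n\subset P^n(\hat\gamma)$ satisfies
\[
\dim Y_n\gtrsim n^{d-1},\qquad g|_{\partial\hat\gamma}=0\quad\text{and}\quad
\|\nabla g\|_{\hat\gamma}\lesssim n\|g\|_{\hat\gamma}\qquad\forall g\in Y_n .
\]
\end{lemma}

\begin{proof}
Let $b$ be the product of the $d$ barycentric coordinates of $\hat\gamma$. Put $\beta=\|b\|_{\hat\gamma}^2$, $R=(0,1)^{d-1}$ and $k=\lfloor n/40\rfloor$. Consider the real $1$-periodic trigonometric polynomials with frequencies $\xi\in\mathbb Z^{d-1}$, $|\xi|_\infty\le k$. They form a subspace of $L^2(R)$ of dimension $M=(2k+1)^{d-1}$.

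On this subspace, the quadratic form $\psi\mapsto\|b\psi\|_{\hat\gamma}^2$ has eigenvalues in $[0,1]$. Its trace is $\beta M$, because the squares of the standard orthonormal basis functions add up to $M$. So at least $\beta M/2$ eigenvalues are at least $\beta/2$. On the span $X$ of the corresponding eigenfunctions, $\|b\psi\|_{\hat\gamma}\ge\sqrt{\beta/2}\,\|\psi\|_R$.

Let $\psi_n$ be the Taylor polynomial of $\psi$ at the origin of degree $n-d$. We have $|\xi\cdot y|\le k$ on $\hat\gamma$, and the moduli of the Fourier coefficients of $\psi$ add up to at most $\sqrt M\|\psi\|_R$. Thus $\psi-\psi_n$ and its first partial derivatives are bounded on $\hat\gamma$ by
\[
\sqrt M\,\frac{(2\pi k)^{n-d+1}}{(n-d)!}\,\|\psi\|_R .
\]
The factor in front of $\|\psi\|_R$ tends to zero as $n\to\infty$, since $j!\ge(j/e)^j$ and $2\pi e<40$. For $n\ge n_*$ and $\psi\in X$, we conclude that
\[
\|b\psi_n\|_{\hat\gamma}\ge\tfrac12\sqrt{\beta/2}\,\|\psi\|_R,\qquad
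\|\nabla(b\psi_n)\|_{\hat\gamma}\lesssim(1+k)\|\psi\|_R .
\]
Hence $\psi\mapsto b\psi_n$ is injective on $X$, and its image is the required space $Y_n$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $F$ be a union of faces with $\operatorname{dist}(F,\partial\Om)>4H$ and
\begin{align}\label{reg}
|F\cap B(x,r)|\approx r^{d-1}\qquad\text{for }x\in F,\ 0<r\le H .
\end{align}
Let $h/p\le\ell\le H$ and $\zeta\ge1$, where $\zeta=1$ if $\ell<h$. Then there are an elementwise constant coefficient $a$ with values in $\{1,\zeta\}$ and a space $U\subset S_h\cap H_0^1(\Om)$ such that
\begin{align}\label{test}
\dim U\gtrsim|F|\,\ell^{1-d},\qquad
\|\sigma^{1/2}u\|_F^2\gtrsim\zeta\,C_W\frac{p^2\ell}{h}\,\nA u^2\quad\forall u\in U .
\end{align}
\end{lemma}

\begin{proof}
We note that $\nA u^2=G(u)$ for $u\in S_h\cap H_0^1(\Om)$, and that $\sigma\ge C_Wa_\gamma p^2/h$.

\emph{Case $\ell\ge h$.} Let $\{x_j\}\subset F$ be a maximal set of points with mutual distances at least $8\ell$. The balls $B(x_j,8\ell)$ cover $F$, so by \eqref{reg} there are $\gtrsim|F|\ell^{1-d}$ points. Let $\varphi_j$ be the continuous piecewise affine interpolant of $\min\{1,(3-|x-x_j|/\ell)_+\}$. It equals $1$ on all elements that meet $B(x_j,\ell)$, and it vanishes outside $B(x_j,4\ell)$. The latter balls are disjoint and lie in $\Om$. Moreover, $\|\nabla\varphi_j\|_\Om^2\lesssim\ell^{d-2}$.

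Put $a=\zeta$ on the elements that meet some $B(x_j,\ell)$, and $a=1$ elsewhere. Any $u=\sum_jc_j\varphi_j$ is constant on each of the former elements. Therefore
\[
\nA u^2\lesssim\ell^{d-2}\sum_jc_j^2,\qquad
\|\sigma^{1/2}u\|_F^2\gtrsim\zeta\,C_W\frac{p^2}h\,\ell^{d-1}\sum_jc_j^2 ,
\]
and we take $U=\operatorname{span}\{\varphi_j\}$.

\emph{Case $h/n_*<\ell<h$.} The space just constructed for $\ell=h$ and $\zeta=1$ satisfies \eqref{test}.

\emph{Case $h/p\le\ell\le h/n_*$.} Here $a\equiv1$. Let $n=\lfloor h/\ell\rfloor$, so that $n_*\le n\le p$. On the simplex $\hat K=\{(x,t):0\le t\le1,\ x\in(1-t)\hat\gamma\}$, we extend $g\in Y_n$ by
\[
\hat u(x,t)=(1-t)^ng(y),\qquad y=x/(1-t).
\]
This is a polynomial of degree at most $n$. It equals $g$ on the face $t=0$ and vanishes on the other faces. We have $\nabla_x\hat u=(1-t)^{n-1}\nabla g$ and $\partial_t\hat u=(1-t)^{n-1}(y\cdot\nabla g-ng)$. Hence
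\[
\|\nabla\hat u\|_{\hat K}^2\lesssim\big(\|\nabla g\|_{\hat\gamma}^2+n^2\|g\|_{\hat\gamma}^2\big)\int_0^1(1-t)^{2n+d-3}\,{\rm d}t
\lesssim n\|g\|_{\hat\gamma}^2 .
\]
For a face $\gamma\subset F$, we transport $\hat u$ to $K_\gamma^+$ and $K_\gamma^-$ by affine maps that agree on $\hat\gamma$ and take it onto $\gamma$, and we extend by zero. The resulting $u_\gamma\in S_h\cap H_0^1(\Om)$ vanishes on all other faces and satisfies
\[
\|\nabla u_\gamma\|_\Om^2\lesssim(n/h)\|u_\gamma\|_\gamma^2\le\ell^{-1}\|u_\gamma\|_\gamma^2 .
\]
Let $U$ be the direct sum of these spaces over $\gamma\subset F$. Then $\dim U\gtrsim|F|h^{1-d}n^{d-1}\approx|F|\ell^{1-d}$. At most $d+1$ summands are nonzero on any element, so $\|\nabla u\|_\Om^2\lesssim\ell^{-1}\|u\|_F^2$ on $U$.
\end{proof}

\subsection{Arbitrary local solvers and coarse corrections}

The next proof changes the sign of a function on some of the subdomains. This device is known from the theory of optimal diagonal and block diagonal scaling \cite{FS,ELS}. We combine it with a rank count.

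\begin{theorem}\label{thm:opt}
Let the subdomains coincide with the coarse elements, satisfy Assumption~\ref{ass:star}, and have diameters $\approx H$. Suppose that at least half of them have distance greater than $4H$ from $\partial\Om$. There is $\theta\in(0,1]$, depending only on the geometric constants, with the following property. Let $m\ge1$ and $\zeta\ge1$ satisfy
\[
\text{(a)}\ \ \zeta=1\ \text{ and }\ m\le(\theta pH/h)^{d-1},\qquad\text{or}\qquad
\text{(b)}\ \ m\le(\theta H/h)^{d-1}.
\]
Then there is an elementwise constant coefficient with values in $\{1,\zeta\}$ such that
\begin{align}\label{opt}
\kappa(\bm B\bm A)\gtrsim C_W\,\zeta\,\frac Hh\,\frac{p^2}{m^{1/(d-1)}}
\end{align}
for every symmetric positive definite $\bm B=\bm B_1+\bm B_0$, where $\bm B_1$ is block diagonal with respect to the subdomains and $\operatorname{rank}\bm B_0\le mN$.
\end{theorem}

\begin{proof}
Among the subdomains at distance greater than $4H$ from $\partial\Om$, choose a maximal family $\{\Om_i\}_{i\in\mathcal I}$ with mutual distances greater than $H$. Every subdomain has volume $\approx H^d$, so $\mathcal I$ has $\gtrsim N$ members. By Lemma~\ref{lem:star}(i), the set $F=\bigcup_{i\in\mathcal I}\partial\Om_i$ satisfies \eqref{reg} and $|F|\gtrsim NH^{d-1}$.

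Let $\ell=\theta Hm^{-1/(d-1)}\le H$. Then $\ell\ge h/p$ in case (a) and $\ell\ge h$ in case (b). Lemma~\ref{lem:test} provides a coefficient and a space $U$ with $\dim U\gtrsim\theta^{1-d}mN$. We fix $\theta$ so small that $\dim U>2mN$.

Let $S$ multiply a function by $-1$ on $\Om_i$, $i\in\mathcal I$, and by $1$ elsewhere. Its matrix $\bm S$ is diagonal, satisfies $\bm S^2=\bm I$ and commutes with $\bm B_1$. Hence
\[
\bm S\bm B^{-1}\bm S-\bm B^{-1}=\bm S\bm B^{-1}\bm S\,(\bm B_0-\bm S\bm B_0\bm S)\,\bm B^{-1}
\]
has rank at most $2mN$. Its kernel thus contains the coefficient vector $\bm u$ of some $0\neq u\in U$, and $(\bm S\bm u)^T\bm B^{-1}\bm S\bm u=\bm u^T\bm B^{-1}\bm u$.

The extreme eigenvalues of $\bm B\bm A$ are the extreme values of $\bm x^T\bm A\bm x/\bm x^T\bm B^{-1}\bm x$. Comparing $\bm x=\bm S\bm u$ with $\bm x=\bm u$, we get $\kappa(\bm B\bm A)\ge\nA{Su}^2/\nA u^2$. As $u$ is continuous, $|\jump{Su}|=2|u|$ on $F$. So \eqref{basic} gives $\nA{Su}^2\ge2\|\sigma^{1/2}u\|_F^2$, and \eqref{opt} follows from \eqref{test}.
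\end{proof}

By \eqref{rank}, the theorem with $2m$ in place of $m$ applies to the hybrid method with any coarse space of dimension at most $mN$, including spectral ones. It also covers inexact or modified local solvers. Since $\chi\le\zeta$, it shows that \eqref{main} has the best possible order in $H$, $h$, $p$ and $m$ in the range (a), and in $\chi$ as well in the range (b). The quantities $(pH/h)^{d-1}$ and $(H/h)^{d-1}$ are the orders of the numbers of interface unknowns and of interface faces per subdomain.

\subsection{The polynomial coarse space}

Polynomials of degree $q$ have only $O(q^{d-1})$ independent traces on a flat piece of the interface. This prevents them from reaching \eqref{main2}.

\begin{theorem}\label{thm:pol}
Let $S_{h,0}=\Spol$ with $q_\cK=q$. Suppose that, for some $\cK\in\TH$, the set $\Sigma\cap\partial\cK$ contains a $(d-1)$-dimensional cube $F$ of side $\approx H$ that is a union of faces and satisfies $\operatorname{dist}(F,\partial\Om)>4H$. There is $\theta\in(0,1]$, depending only on the geometric constants, with the following property. If $\zeta=1$ and $q\le\theta pH/h$, or if $\zeta\ge1$ and $q\le\theta H/h$, then
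\[
\kappa(\Phyb)\gtrsim C_W\,\zeta\,\frac Hh\,\frac{p^2}q
\]
for some elementwise constant coefficient with values in $\{1,\zeta\}$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:test} with $\ell=\theta H/q$. Then $\dim U\gtrsim(q/\theta)^{d-1}$, so $\dim U>\dim P^q(F)$ if $\theta$ is small enough. Hence some $0\ne u\in U$ is orthogonal to $P^q(F)$ in the inner product $(\sigma\,\cdot,\cdot)_F$. For every $u_0\in\Spol$, inequality \eqref{basic} gives
\[
2\nD{u-u_0}^2\ge\|\sigma^{1/2}(u-u_0|_\cK)\|_F^2\ge\|\sigma^{1/2}u\|_F^2 .
\]
The claim follows from \eqref{test} and Lemma~\ref{lem:mu}.
\end{proof}

Finally, the local contrast cannot replace $\oa/\ua$ in \eqref{old}, even if the coarse elements are convex and follow the material interfaces.

\begin{example}\label{ex:jump}
Divide $\Om=(0,1)^d$ into cubes of side $L$, and merge three consecutive cubes into a box $\cK_0$. The resulting cells are both the subdomains and the coarse elements, so $H\approx L$. Let $\cK_1,\cK_2,\cK_3$ be the consecutive cubes along one long side of $\cK_0$, and suppose that $\overline{\cK_1}\subset\Om$. Put $a=\zeta\ge1$ on $\cK_1\cup\cK_3$ and $a=1$ elsewhere. Then $\chi=1$.

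Let $u$ be the continuous piecewise affine interpolant of $(1-\operatorname{dist}(x,\cK_1)/L)_+$. It equals $1$ on $\cK_1$ and vanishes on $\cK_3$ and on $\partial\Om$. Hence $\nA u^2\lesssim L^{d-2}$, uniformly in $\zeta$. The sets $F_j=\partial\cK_0\cap\partial\cK_j$ lie in one hyperplane, so no polynomial equals $1$ on $F_1$ and $0$ on $F_3$. By scaling,
\[
\min_{\psi\in P^q}\big(\|1-\psi\|_{F_1}^2+\|\psi\|_{F_3}^2\big)=c_qL^{d-1},
\]
where $c_q>0$ depends only on $q$ and $d$. On $F_1\cup F_3$, we have $\sigma\ge\zeta C_Wp^2/h$. Using the traces from $\cK_0$ in \eqref{basic}, and then Lemma~\ref{lem:mu}, we obtain
\[
\kappa(\Phyb)\gtrsim c_q\,\zeta\,C_W\,p^2H/h\qquad\text{for }S_{h,0}=\Spol .
\]
For $\Sint$, the bound \eqref{main2} does not depend on $\zeta$. There is no conflict with \cite{AHPS}, where the penalty contains the harmonic mean of the coefficients instead of their maximum.
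\end{example}

\section{Conclusion}\label{sec:concl}

Placing the coarse unknowns on the interface and extending them by the local solvers improves the bound of the hybrid Schwarz method without enlarging the coarse problem. For uniformly star-shaped coarse elements, $p^2/q$ becomes $p^2/q^{d/(d-1)}$, the global contrast becomes the contrast inside coarse elements, and the number of neighbors drops out. Under the hypotheses of Theorem~\ref{thm:opt}, no block diagonal preconditioner with a correction of comparable rank has a better order. The first two improvements are in general impossible with the polynomial coarse space.

The analysis is restricted to conforming shape-regular meshes and scalar coefficients, and the upper bounds assume exact solves. Anisotropic meshes, as used in the adaptive computations of \cite{DH}, are not covered. We have not carried out numerical experiments, so it remains to be seen for which problem sizes the better bound outweighs the additional setup.

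\end{document}
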